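# The price of solving the inverse maxent problem from the kernel alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kern-Isberner proposed to invert maximum entropy inference in two stages: choose conditionals from the kernel of a distribution, then read off their probabilities. We determine, up to a logarithmic factor, how long the output of such a method must be if it is to be faithful and to regenerate the distribution. The inputs are positive distributions faithfully generated by $m$ single-elementary conditionals with real probabilities. The outputs have atomic consequents and disjunctive antecedents, and their size is the total number of disjuncts. Size $\Omega(m^{\log_2 3}/\log m)$ is necessary in the worst case, and below it the regenerated distribution can be at total variation distance almost 1 from the input. Size $O(m^{\log_2 3})$ always suffices. If faithfulness is required of neither input nor output, and outputs are single-elementary, the best approximation ratio is exactly the number of atoms.

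## 1 Introduction

A few probabilistic rules seldom determine a distribution, and the principle of maximum entropy (*ME*) is a standard way of completing them. Knowledge discovery can be viewed as the opposite process: starting from a distribution $P$, one looks for a short list of rules whose completion is $P$.

Kern-Isberner [3] approached this *inverse maxent problem* through the *kernel* of $P$, the group of multiplicative relations among the probabilities of worlds. She assumes a hidden set of single-elementary conditionals which is *faithful*, meaning that its structure accounts for exactly these relations. Her procedure eliminates and joins conditionals until it reaches a faithful set. Only then are probabilities attached. The procedure handles one type of group equation, and the remaining ones, equations (12) of [3], are left open.

In this paper, we ask what the best possible completion of this approach can achieve. We keep its assumptions, its output format and its stopping criterion, but allow any way of processing the kernel. Let $m$ be the number of hidden conditionals, and put $p=\log_2 3\approx1.585$.

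Our main result is that a correct method must sometimes output $\Omega(m^p/\log m)$ elementary conjunctions. There is one kernel for which every shorter faithful answer fails badly on some input: an event of probability almost 0 receives probability almost 1. The exponent is optimal, since a simple method always succeeds with fewer than $(2m+1)^p$ single-elementary conditionals.

The approach of [3] was developed further by Kern-Isberner and Fisseler [4] and implemented in CondorCKD [1]. We know of no lower bound of the present kind in this line of work or elsewhere. The tools that we borrow from other areas are credited where they are used.

Section 2 fixes the notation, and Section 3 gives the upper bound. Section 4 proves the lower bound. Section 5 treats methods that give up faithfulness. Section 6 contains a small example, and Section 7 discusses what remains open.

## 2 Notation and basic facts

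Let $\Omega$ be the set of worlds over $n$ atoms. We identify a formula with its indicator function in $\mathbb R^\Omega$, write $\delta_x$ for the indicator of a point $x$, and use the standard inner product. A *cube* is a satisfiable conjunction of literals, possibly $\top$.

As in the procedure of [3], a *conditional* has the form $(b|A)$, where $b$ is an atom and $A$ is a nonempty disjunction of cubes not mentioning $b$. Negated consequents would give nothing new. The *size* $\|\mathcal S\|$ of a set of conditionals is the total number of cubes in its antecedents. A conditional is *single-elementary* if $A$ is one cube.

A distribution $Q$ satisfies $(b|A)[x]$ if $Q(Ab)=xQ(A)$. For a positive distribution $P$, let $\mathcal S^P$ be obtained by attaching $P(b|A)$ to each $(b|A)\in\mathcal S$. Its model of largest entropy $H$ is $ME(\mathcal S^P)$. We say that $\mathcal S$ *generates* $P$ if $ME(\mathcal S^P)=P$. For $\psi=(b|A)$, put
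$$f_\psi=Ab-P(b|A)\,A .$$

**Lemma 1** *$\mathcal S$ generates $P$ iff $\log P$ lies in the span of $1$ and the $f_\psi$, $\psi\in\mathcal S$.*

This is the usual Lagrange condition. It is necessary and sufficient because $P$ is a positive model of $\mathcal S^P$ and $H$ is strictly concave.

Let $V(\mathcal S)$ be the span of $1$ and all $Ab$, $A\bar b$ with $(b|A)\in\mathcal S$. Written additively, the groups $\mathit{ker}_0\,P$ and $\mathit{ker}_0\,\sigma_{\mathcal S}$ of [3] are
$$K(P)=\{z\in\mathbb Z^\Omega:\langle z,1\rangle=\langle z,\log P\rangle=0\},\qquad K(\mathcal S)=\mathbb Z^\Omega\cap V(\mathcal S)^\perp .$$
Since $V(\mathcal S)$ is spanned by integer vectors, $V(\mathcal S)=K(\mathcal S)^\perp$. Lemma 1 gives the property known as conditional indifference:
$$\mathcal S\text{ generates }P\ \Longrightarrow\ K(\mathcal S)\subseteq K(P).\tag{1}$$
We call $\mathcal S$ *faithful* for $P$ if $K(\mathcal S)=K(P)$.

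**Definition 2** $\mathcal P_m$ is the class of positive distributions generated by a faithful set of at most $m$ single-elementary conditionals. A *structural method* assigns a set of conditionals to each kernel. It is *correct on* $\mathcal P_m$ if, for every $P\in\mathcal P_m$, the set assigned to $K(P)$ is faithful for $P$ and generates $P$.

No restriction is placed on running time.

## 3 Reading conditionals off the kernel

Both bounds rest on the following properties of cubes.

**Lemma 3** *(i) Distinct cubes with a common world are linearly independent. (ii) A space of dimension $d$ contains at most $d^p$ cubes.*

Part (ii) is a statement about the generalized Hamming weights of powers of the $[3,2]$ parity-check code (cf. [6, 7]). We claim no novelty for it and include a short proof.

*Proof.* (i) After negating suitable atoms, all atoms are true in the common world. The cubes are then distinct multilinear monomials.

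(ii) Use induction on the number of atoms, the case of no atoms being trivial. Divide the cubes into three families according to whether their factor for the last atom $w$ is $w$, $\bar w$ or $1$. Let $d_1\ge d_2\ge d_3$ be the ranks of the families. Any two of the three factors are independent, so $d_1+d_2\le d$. By induction, the number of cubes is at most $d_1^p+2d_2^p$. This is at most $(d_1+d_2)^p$, because $(x+d_2)^p-x^p$ is nondecreasing in $x$ and equals $2d_2^p$ at $x=d_2$. ∎

**Theorem 4** *There is a structural method that is correct on every $\mathcal P_m$ and returns fewer than $(2m+1)^p$ conditionals on $\mathcal P_m$, all single-elementary. It runs in time polynomial in $|\Omega|$ and the length of a given generating set of the kernel.*

*Proof.* Given $K$, form a graph whose vertices are the cubes in $K^\perp$. Regard a single-elementary conditional $(b|A)$ as an edge between $A$ and $Ab$ whenever both are vertices. Output a spanning forest $\mathcal S$. There are only $3^n\le|\Omega|^2$ cubes to test.

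Let $K=K(P)$, and let $\mathcal R$ witness $P\in\mathcal P_m$. Then $K^\perp=V(\mathcal R)$ has dimension at most $2m+1$, so Lemma 3(ii) bounds $|\mathcal S|$. Each member of $\mathcal R$ is an edge, and $V(\mathcal S)$ is spanned by $1$ and the non-isolated vertices. Hence $V(\mathcal S)=V(\mathcal R)$, and $\mathcal S$ is faithful.

A distribution $Q$ satisfies $(b|A)[P(b|A)]$ iff $Q(A)/P(A)=Q(Ab)/P(Ab)$. For a model $Q$ of $\mathcal S^P$, the ratio $Q/P$ is therefore constant on each component, so $Q$ is a model of $\mathcal R^P$. As $P$ is a model of $\mathcal S^P$ and maximizes entropy among the models of $\mathcal R^P$, the set $\mathcal S$ generates $P$. ∎

With the exact values of $P$ at hand, one could keep only a basis of the $f_\psi$, which has at most $2m$ members. The next section shows that the kernel alone permits no comparable saving.

## 4 A kernel that forces long outputs

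**Theorem 5** *There is a constant $c_0>0$ with the following property. For every $\varepsilon>0$ and all sufficiently large $m$, there are a language with at most $\log_2m$ atoms, a group $K\subseteq\mathbb Z^\Omega$ and a formula $Y$ such that, whenever*
$$K\subseteq K(\mathcal S)\quad\text{and}\quad\|\mathcal S\|<c_0\,m^p/\log m,$$
*some $P\in\mathcal P_m$ satisfies*
$$K(P)=K,\qquad P(Y)<\varepsilon,\qquad ME(\mathcal S^P)(Y)>1-\varepsilon .$$

Taking $\mathcal S=\emptyset$ shows that $K$ is the kernel of a member of $\mathcal P_m$. Applying the theorem with $\varepsilon=1/2$ to the set that a method assigns to $K$ then gives the lower bound.

**Corollary 6** *Every structural method that is correct on $\mathcal P_m$ has output size $\Omega(m^p/\log m)$ on some member of $\mathcal P_m$.*

The idea of the proof is as follows. A short set $\mathcal S$ has few conditionals that apply to a certain pair of worlds. We arrange that all of them have probability $1/2$. Equal amounts of mass placed on the two worlds are then invisible to $\mathcal S^P$. Most of the work goes into showing that this can be arranged within $\mathcal P_m$ and without changing the kernel.

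**The kernel.** Let $a$ be the largest odd integer with $2^{3a+1}\le m$. We assume throughout that $a$ is large. Put
$$k=3a,\qquad N=\binom{3a}{a},\qquad \Delta=\binom{2a}{a}.$$
By Stirling's formula, $N\Delta=\Theta(27^a/a)=\Theta(m^p/\log m)$. It therefore suffices to treat sets with $\|\mathcal S\|<N\Delta/8$.

The atoms are $v,w_1,\dots,w_k$. A *context* is a set $u\subseteq\{1,\dots,k\}$, read as an assignment to the $w_j$. It extends to the two worlds $uv$ and $u\bar v$. Define
$$L=\{u:|u|=a\},\qquad L'=\{u:|u|=2a\},$$
$$Y_1=L\cup L',\qquad Y_2=\{u:a<|u|<2a\},\qquad Y=Y_1\cup Y_2 .$$
Let $\chi(u)=(-1)^{|u|}$, and let $\gamma_i$ equal $\chi$ on $Y_i$ and $0$ elsewhere. Extending functions on $Y$ by zero, put
$$W=\{f\in\mathbb R^Y:f\perp\gamma_1,\gamma_2\},\qquad V_0=vW+\bar vW,$$
$$V=\mathbb R1+V_0,\qquad K=\mathbb Z^\Omega\cap V^\perp .$$
The space $V$ is rational, so $V=K^\perp$. In the terminology of [3], $\gamma_1$ and $\gamma_2$ give two equations of type (12) for the consequent $v$.

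We need three kinds of elements of $W$.

- The indicator of $Y$ is in $W$. Indeed, $k$ is odd, so complementation preserves each $Y_i$ and changes the sign of $\chi$.
- Every cube of positive dimension contained in $Y_2$ is in $W$. We call those of dimension one *pairs* and those of dimension two *squares*.
- Let $G$ be the bipartite graph joining $u\in L$ to $u'\in L'$ when $u\subset u'$. An edge $e=(u,u')$ defines the cube $B_e=\{x:u\subseteq x\subseteq u'\}$. The sum of $\chi$ over $B_e$ is zero, and $\chi(u)+\chi(u')=0$ because $a$ is odd. Hence $B_e\in W$.

Now fix $\mathcal S$ with $K\subseteq K(\mathcal S)$ and $\|\mathcal S\|<N\Delta/8$. A conditional *covers* $u$ if its antecedent holds in $uv$ or in $u\bar v$.

**Lemma 7** *For every $(b|A)\in\mathcal S$ we have $Ab,A\bar b\in V_0$. Some $u_0\in L$ is covered by fewer than $\Delta/8$ members of $\mathcal S$, and these all have consequent $v$.*

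*Proof.* Both $Ab$ and $A\bar b$ lie in $V$, so they are constant outside $Y$. The first vanishes at the all-false world and the second at the all-true world. These worlds are outside $Y$, so both functions lie in $V_0$. In particular, $A$ vanishes outside $Y$.

Suppose that $(w_j|A)\in\mathcal S$ covers $u\in L$. Fix a truth value of $v$ for which $A$ holds at $u$. As $A$ does not depend on $w_j$ and vanishes outside $Y$, we have $j\notin u$. Thus $A\bar w_j$ gives a nonnegative element of $W$ that is positive at $u$. Being orthogonal to $\gamma_1$, it is also positive at some $u'\in L'$, and $j\notin u'$. But then $A$ holds at $u'\cup\{j\}\notin Y$, a contradiction.

So only conditionals with consequent $v$ cover members of $L$. Each cube in their antecedents contains at most one member of $L$: with two members it would contain their intersection, which is outside $Y$. Averaging over the $N$ members of $L$ gives $u_0$. ∎

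Let $U\subseteq W$ be the span of the antecedents of the conditionals covering $u_0$. It is a rational subspace with $\dim U<\Delta/8$.

**The distributions.** Our parameter set is
$$\mathcal M=\{(r,s)\in\mathbb R_{>0}^Y\times\mathbb R_{>0}^Y:\ r-s\perp U\}.$$
It is a nonempty convex open subset of a linear space. "Almost all" refers to Lebesgue measure on that space.

For positive $r$ there is a unique positive function $r^*=r+c_1\gamma_1+c_2\gamma_2$ with $\log r^*\in W$. To see this, consider $\langle\gamma_i,\log(r+c\gamma_i)\rangle$ on the interval of those $c$ for which $r+c\gamma_i>0$. It has positive derivative and runs from $-\infty$ to $+\infty$. The two blocks $Y_i$ are treated independently. By the implicit function theorem, $r^*$ is analytic in $r$.

Given $(r,s)\in\mathcal M$, let $\pi$ be the distribution on the worlds of $Y$ that is proportional to $r^*(u)$ at $uv$ and to $s^*(u)$ at $u\bar v$. Define
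$$g(\omega)=\begin{cases}e^{H(\pi)}\pi(\omega)&\text{if }\omega\models Y,\\ 1&\text{otherwise,}\end{cases}\qquad P=\frac{g}{\langle g,1\rangle}.$$
Since $W$ contains $\log r^*$, $\log s^*$ and the indicator of $Y$, we have $\log g\in V_0$. The factor $e^{H(\pi)}$ makes $\langle g,\log g\rangle=0$. Hence
$$\log g\in V_0\cap P^\perp .\tag{2}$$
Moreover, $r^*-r$ and $s^*-s$ are orthogonal to $W$. So for some $\lambda>0$,
$$\langle P,vf\rangle=\lambda\langle r,f\rangle,\qquad\langle P,\bar vf\rangle=\lambda\langle s,f\rangle\qquad\text{for all }f\in W.\tag{3}$$

We first show that the constraint $r-s\perp U$ leaves no trace in the kernel.

**Lemma 8** *For almost all $(r,s)\in\mathcal M$, we have $K(P)=K$.*

*Proof.* By (2), $K\subseteq K(P)$. For $z\in\mathbb Z^\Omega$ with $\langle z,1\rangle=0$, the function $\Phi_z=\langle z,\log g\rangle$ is analytic on $\mathcal M$. It vanishes either identically or only on a null set. There are countably many $z$, so it suffices to show that $\Phi_z\equiv0$ implies $z\in K$.

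Suppose that $\Phi_z\equiv0$. Put $\alpha(u)=z(uv)$ and $\beta(u)=z(u\bar v)$ for $u\in Y$. Then
$$\Phi_z=\langle\alpha,\log r^*\rangle+\langle\beta,\log s^*\rangle-\langle\alpha+\beta,1\rangle\,\frac{\langle r^*,\log r^*\rangle+\langle s^*,\log s^*\rangle}{\langle r^*+s^*,1\rangle}.$$
First let $r=s$ equal $x>0$ on one pair $D$ and $1$ elsewhere. Then $r^*=r$, and
$$\Phi_z=\Big(\langle\alpha+\beta,D\rangle-\langle\alpha+\beta,1\rangle\frac{2x}{2x+|Y|-2}\Big)\log x .$$
This vanishes for all $x$, so $\langle\alpha+\beta,1\rangle=0$.

Next, take any $r$ with $\log r\in W$ and any $\eta\in\mathbb R^Y$ orthogonal to $U$. Then $(r+x\eta,r)\in\mathcal M$ for small $|x|$. With quotients taken pointwise,
$$\frac{d}{dx}(r+x\eta)^*\Big|_{x=0}=\eta-\sum_{i=1}^2\frac{\langle\gamma_i/r,\eta\rangle}{\langle\gamma_i/r,\gamma_i\rangle}\,\gamma_i .$$
Differentiating $\Phi_z$ therefore gives $\langle h_r,\eta\rangle=0$, where
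$$h_r=\frac{\alpha-\kappa_1\gamma_1-\kappa_2\gamma_2}{r},\qquad\kappa_i=\frac{\langle\alpha/r,\gamma_i\rangle}{\langle\gamma_i/r,\gamma_i\rangle}.$$
As $\eta$ was arbitrary, $h_r\in U$.

Fix $i$. Since $\dim U\le|Y_i|-2$, there is a nonconstant $\xi\in\mathbb R^{Y_i}$ with $\chi\xi\perp U$. Put $\zeta=\chi\alpha$. Multiplying $\langle\chi\xi,h_r\rangle=0$ by $\sum_{u\in Y_i}1/r(u)$ yields
$$\sum_{\{u,u'\}\subseteq Y_i}\frac{(\xi(u)-\xi(u'))\,(\zeta(u)-\zeta(u'))}{r(u)\,r(u')}=0 .\tag{4}$$
This holds for all $r=e^\theta$ with $\theta\in W$. The linear forms $\theta(u)+\theta(u')$ are distinct on $W$, because no nonzero combination of $\gamma_1$ and $\gamma_2$ is supported on at most four points. Exponentials of distinct linear forms are linearly independent. So every numerator in (4) vanishes.

Thus $\zeta(u)=\zeta(u')$ whenever $\xi(u)\ne\xi(u')$. As $\xi$ is nonconstant, $\zeta$ is constant on $Y_i$. Hence $\alpha$ is a combination of $\gamma_1$ and $\gamma_2$. The same argument applies to $\beta$. Therefore $z\perp V$, that is, $z\in K$. ∎

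To find a hidden set for $P$, we need a rigidity statement. It concerns drawings of a graph with prescribed edge directions, as in the theory of parallel redrawings [8].

**Lemma 9** *For almost all $(r,s)\in\mathcal M$, the following holds. If $\varphi:Y_1\to\mathbb R^2$ is such that $\varphi(u)-\varphi(u')$ is a multiple of $(\langle r,B_e\rangle,\langle s,B_e\rangle)$ for every edge $e=(u,u')$ of $G$, then $\varphi$ is constant.*

*Proof.* The graph $G$ is $\Delta$-regular on $2N$ vertices. Complementing the members of $L'$ identifies it with the bipartite double of the Kneser graph on the $a$-subsets of a $3a$-set. That graph has eigenvalues $(-1)^j\binom{2a-j}{a-j}$, $0\le j\le a$, and the largest is simple [2]. So the second largest eigenvalue of $G$ is $\Delta/2$. By the standard spectral bound on cuts [2], a set $X$ of at most $N$ vertices is left by at least
$$\frac\Delta2\cdot\frac{|X|(2N-|X|)}{2N}\ \ge\ \frac{\Delta|X|}{4}$$
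edges.

Call $e$ *good* if $B_e\notin U$. The cubes of the edges at one vertex are independent by Lemma 3(i), so fewer than $\Delta/8$ of them lie in $U$. Hence at least $\Delta|X|/8$ good edges leave $X$.

Put $q=r+s$ and $\ell=r-s$. As coordinates on $\mathcal M$, use the values of $q$ and the coefficients of $\ell$ in a rational basis of $U^\perp$. For almost all $(r,s)$, these coordinates are algebraically independent over $\mathbb Q$. Assume that they are. Then $\langle\ell,B_e\rangle\ne0$ for good $e$, and we may put
$$\rho_e=\langle q,B_e\rangle/\langle\ell,B_e\rangle .$$
If the cubes of some good edges are linearly independent, their numbers $\langle q,B_e\rangle$ are algebraically independent over $\mathbb Q(\ell)$. So their numbers $\rho_e$ are algebraically independent too.

Suppose that $\varphi$ takes $t+1\ge2$ values. After a translation, one of them is $0$. Let $E$ be the set of good edges whose ends have different values. At least $t$ level sets of $\varphi$ have at most $N$ vertices, and each edge leaves at most two level sets. Hence $|E|\ge t\Delta/16$.

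If $e=(u,u')\in E$ and $\varphi(u)-\varphi(u')=(x,y)$, then $\rho_e=(x+y)/(x-y)$. So all $\rho_e$ with $e\in E$ lie in a field generated by $2t$ real numbers. The cubes $B_e$, $e\in E$, therefore have rank at most $2t$, and Lemma 3(ii) gives $|E|\le(2t)^p=3t^p$. Since $t\le2^k$, we obtain
$$\Delta\le48\,t^{p-1}\le48\,(27/8)^a .$$
For large $a$, this contradicts $\Delta\ge4^a/(2a+1)$. ∎

**Lemma 10** *For almost all $(r,s)\in\mathcal M$, we have $P\in\mathcal P_m$.*

*Proof.* Assume the conclusions of Lemmas 8 and 9. Let $\mathcal C$ consist of all single-elementary $(b|A)$ with $Ab,A\bar b\in V_0$. The vectors $f_\psi$, $\psi\in\mathcal C$, lie in $V_0\cap P^\perp$, and we claim that they span it. It suffices to show that any $Q\in\mathbb R^\Omega$ orthogonal to all of them lies in $\mathbb RP+V_0^\perp$.

For each $(b|A)\in\mathcal C$, the ratio $\langle Q,C\rangle/P(C)$ is the same for $C=A$, $Ab$ and $A\bar b$. If $F$ is a square, then $\mathcal C$ contains $(w_j|Fv)$ for both free atoms $w_j$ of $F$. So the cubes $Dv$, for the four pairs $D\subset F$, have the same ratio. Also $(v|D)\in\mathcal C$ for each pair $D$, so $Dv$ and $D\bar v$ have the same ratio.

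The pairs form a connected bipartite graph on $Y_2$. Any two pairs through a context $x$ are linked by squares, for the following reason. If $x$ is on neither extreme level of $Y_2$, each upward pair at $x$ shares a square with each downward pair. If $x$ is on an extreme level, any two pairs at $x$ share a square, because $Y_2$ has at least three levels.

Consequently, all cubes $Dv$ and $D\bar v$ have the same ratio. Subtracting a multiple of $P$ from $Q$, we may assume that it is zero. By connectedness, the pairs span all elements of $W$ supported on $Y_2$. So $Q$ is orthogonal to $vf$ and $\bar vf$ for every such $f$.

Define $\varphi(u)=\chi(u)\,(Q(uv),Q(u\bar v))$ on $Y_1$. For an edge $e=(u,u')$, the function $B_e-\delta_u-\delta_{u'}$ is in $W$ and is supported on $Y_2$. Hence
$$(\langle Q,vB_e\rangle,\langle Q,\bar vB_e\rangle)=\varphi(u')-\varphi(u).$$
Since $(v|B_e)\in\mathcal C$, equation (3) shows that this vector is a multiple of $(\langle r,B_e\rangle,\langle s,B_e\rangle)$. By Lemma 9, $\varphi$ is constant. Thus, for each truth value of $v$, the restriction of $Q$ to $Y_1$ is a multiple of $\gamma_1$. It follows that $Q\perp V_0$, which proves the claim.

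Choose $\mathcal R\subseteq\mathcal C$ whose vectors $f_\psi$ form a basis of $V_0\cap P^\perp$. Then $|\mathcal R|<2^{k+1}\le m$. By (2) and Lemma 1, $\mathcal R$ generates $P$. By (1), $K\subseteq K(\mathcal R)\subseteq K(P)=K$, so $\mathcal R$ is faithful. ∎

*Proof of Theorem 5.* Put $r_0=1+T\delta_{u_0}$, and consider the point $(r_0,r_0)\in\mathcal M$. Positivity forces $|c_1|,|c_2|<1$ in the definition of $r_0^*$. So as $T\to\infty$, the distribution $\pi$ tends to the uniform distribution on $u_0v$ and $u_0\bar v$. Fix $T$ with $e^{H(\pi)}<3$.

For all $(r,s)$ near $(r_0,r_0)$, the total $g$-weight of $Y$ is then less than 3. Every world outside $Y$ has weight 1, and there are at least $k$ such worlds. Hence $P(Y)<3/k<\varepsilon$ for large $a$.

For such $(r,s)$, let $Q$ be the distribution proportional to $r-T\delta_{u_0}$ on the $v$-worlds of $Y$, to $s-T\delta_{u_0}$ on the $\bar v$-worlds of $Y$, and to 1 elsewhere. Then $Q$ is a model of $\mathcal S^P$:

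- If $(b|A)\in\mathcal S$ does not cover $u_0$, then $Q(b|A)=P(b|A)$ by Lemma 7 and (3).
- If it covers $u_0$, then $b=v$ and $A\in U$. So $\langle r,A\rangle=\langle s,A\rangle$, and both conditional probabilities equal $1/2$.

As $(r,s)\to(r_0,r_0)$, the distribution $Q$ tends to the uniform distribution on $\Omega$. So does $ME(\mathcal S^P)$, because its entropy is at least $H(Q)$. Thus $ME(\mathcal S^P)(Y)$ tends to $|Y|/2^k$. By the law of large numbers, this exceeds $1-\varepsilon$ for large $a$.

By Lemmas 8 and 10, there are points $(r,s)$ arbitrarily close to $(r_0,r_0)$ with $K(P)=K$ and $P\in\mathcal P_m$. Any sufficiently close one proves the theorem. ∎

## 5 Giving up faithfulness

One may try to escape Corollary 6 by accepting outputs that are not faithful. This also makes it possible to handle every positive distribution. For single-elementary outputs, the cost of using only the kernel can then be determined exactly. Let $\operatorname{opt}(P)$ be the least number of single-elementary conditionals generating $P$.

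**Theorem 11** *Over $n\ge2$ atoms, consider structural methods that return a single-elementary generating set for every positive $P$. One such method always returns at most $n\cdot\operatorname{opt}(P)$ conditionals. None achieves a factor smaller than $n$.*

*Proof.* Given $K(P)$, find by exhaustive search a smallest single-elementary $\mathcal R$ with $K(\mathcal R)\subseteq K(P)$. By (1), $|\mathcal R|\le\operatorname{opt}(P)$. Also $\log P\in K(\mathcal R)^\perp=V(\mathcal R)$.

For $(b|A)\in\mathcal R$, write $Ab=l_1\cdots l_j$ with literals $l_i$ and $l_j=b$. For each $i\le j$, output the conditional with antecedent $l_1\cdots l_{i-1}$ whose consequent is the atom of $l_i$. This gives a set $\mathcal S$ with $|\mathcal S|\le n|\mathcal R|$. By the chain rule, every model $Q$ of $\mathcal S^P$ agrees with $P$ on $V(\mathcal R)$. Hence $H(Q)\le-\langle Q,\log P\rangle=H(P)$, and $\mathcal S$ generates $P$.

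For the lower bound, let $A$ be the conjunction of all atoms except $v$. Take an irrational $x\in(0,1)$ and put $\mu=\log(x/(1-x))$. Define
$$P_1\propto\exp\big(\mu A(v-x)\big),\qquad P_2\propto\exp h,\quad h=A\,(v\log2+\bar v\log3).$$
Both kernels consist of the integer vectors of sum zero that vanish at $Av$ and $A\bar v$. So a structural method returns the same set $\mathcal S$ for both. By Lemma 1, $(v|A)$ generates $P_1$, so $\operatorname{opt}(P_1)=1$.

As $\mathcal S$ generates $P_2$, the function $h$ lies in the span of $1$ and the $f_\psi$, now formed with respect to $P_2$. Take a minimal subset of these vectors whose span contains $h$. It contains $1$, since $\langle P_2,h\rangle>0=\langle P_2,f_\psi\rangle$. Together with $h$, it is a minimal linearly dependent set of at most $|\mathcal S|+2$ product tensors in $(\mathbb R^2)^{\otimes n}$.

Lovitz and Petrov [5, Corollaries 10 and 21] proved that in a minimal dependent set of $t$ product tensors, there are at most $t-2$ positions at which the factors are not all proportional. The factors of $h$ and $1$ are non-proportional at all $n$ positions. Hence $|\mathcal S|\ge n$. ∎

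## 6 Example – a faithful set that misses its distribution

The difference between reproducing a kernel and generating a distribution already appears for one rule with one exception. Take atoms $v,w_1,w_2$, put $A=w_1w_2$, and let $\mathcal R=\{(v|\top),(v|A)\}$. For $x,y\in(0,1)$, define
$$P\propto\exp\big(\lambda v+\mu A(v-y)\big),\qquad\lambda=\log\frac{x}{1-x},\quad\lambda+\mu=\log\frac{y}{1-y}.$$
Then $P(v|\bar A)=x$ and $P(v|A)=y$, and $\mathcal R$ generates $P$ by Lemma 1. For irrational $y$ and all but countably many $x$, the numbers $\lambda$, $\mu(1-y)$ and $\mu y$ are linearly independent over $\mathbb Q$. In that case $\mathcal R$ is faithful.

The procedure of [3] eliminates all conditionals with consequent $w_1$ or $w_2$ and joins three of those with consequent $v$. It stops successfully with the faithful set
$$\mathcal S=\{(v|w_1w_2),\ (v|\bar w_1\vee\bar w_2)\}.$$
As $(x,y)\to(0.9,\,0.1)$, however,
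$$P(A)\to\frac{9^{-0.8}}{3+9^{-0.8}}\approx0.054,\qquad ME(\mathcal S^P)(A)\to\frac14 .$$
The second limit holds because the probabilities $0.9$ and $0.1$ have the same binary entropy, so ME weights the four contexts equally. Successful termination of that procedure thus does not guarantee a solution of the inverse maxent problem. The method of Theorem 4 returns $\mathcal R$ itself in this example.

## 7 Outlook

Within the assumptions and output format of [3], the inverse maxent problem can always be solved from the kernel, and the optimal worst-case output size is $m^{\log_23-o(1)}$. No treatment of the equations left open there can lower this exponent.

The lower bound uses each part of this setting. It concerns faithful outputs with atomic consequents, chosen without access to the values of $P$. Its hard distributions depend on the proposed output, and their probabilities are real numbers obtained by an existence argument.

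Three questions remain. The first is whether the factor $\log m$ between Theorem 4 and Corollary 6 can be removed. The second is whether a superlinear bound holds when each conditional counts once, however long its antecedent. The third is whether the same exponent is forced by distributions with rational values.
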